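# Limits of the phase response function: infinite memory and the critical interval between pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase response function (PRF) of Klinshov, Yanchuk, Stephan and Nekorkin predicts the shift caused by a pulse from the phases of the last few pulses. It is intended for stimulation that is too strong or too frequent for the phase response curve (PRC). We study how far it can go in the worst case over trains of additive pulses. Consider a planar oscillator whose cycle attracts its whole interior except for an unstable focus. For every pulse strength $\varepsilon$ below Winfree's singular strength $\varepsilon_c$, we construct trains which, after a preparatory burst, arrive at identical phases and produce an arbitrary binary sequence of shifts. No PRF of any order describes them. For weak pulses, the least interval between pulses that guarantees convergence of the PRF is of order $\varepsilon$. As $\varepsilon\uparrow\varepsilon_c$, it equals $(1/\alpha+1/\lambda)\ln[1/(\varepsilon_c-\varepsilon)]+O(1)$, where $\alpha$ is the repulsion rate of the focus and $\lambda$ the attraction rate of the cycle. The last law is proved in any dimension, under spectral and geometric assumptions that hold for the Van der Pol oscillator with a focus. The PRC is already accurate a constant factor above the first threshold, and a constant time above the second.

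---

The response of an oscillator to an isolated pulse is described by its PRC [1,2]. When a second pulse arrives before the oscillator has relaxed, its effect also depends on the first one. Klinshov, Yanchuk, Stephan and Nekorkin [3] proposed to keep the phase description in this situation by giving it memory. Their PRF of order $n$ expresses the shift through the phases of the last $n$ pulses.

The approach rests on the claim that only several recent pulses matter. The argument in [3] is that amplitudes contract, so trajectories stimulated at the same phases converge, at a rate set by the Floquet multiplier. It is supported by a second-order expansion in the pulse strength and by simulations.

Here we show that the claim fails for every planar oscillator whose cycle attracts its interior except for an unstable focus. We also locate the shortest intervals between pulses for which the PRF converges on all trains, both for weak pulses and for pulses just below the singular strength. In the latter case the failure occurs although the pulses are arbitrarily sparse and each of them finds the oscillator arbitrarily close to its cycle.

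Corrections to the PRC for several pulses were derived in [4], and descriptions that retain amplitude variables were developed in [5–7]. Single resets near the phaseless set were computed in [8]. Chaos in kicked oscillators is known for pulses at prescribed *times* [9,10], but this does not prevent a shift from being a function of recent *phases*. The closest earlier work is on stimulation at a fixed phase or delay, where complex rhythms were found in experiments and in particular models [11,12]. Our construction adapts Shilnikov's spiral mechanism [13] and the quadratic rescaling near a tangency [14]. The use of several pulses to approach a phase singularity is known from circadian experiments [15].

The new results are a lower bound valid for a whole class of oscillators and for all predictors of all orders, and matching thresholds for convergence.

We first define the error of the best PRF and describe the mechanism. Then we state the results and apply them to the Van der Pol oscillator. Complete proofs are in the Supplementary materials.

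Let $\dot x=f(x)$ be a smooth system in $\mathbb R^d$ with flow $\Phi^t$ and an exponentially stable cycle $\Gamma$ of period one. The asymptotic phase $\theta\in\mathbb R/\mathbb Z$ is defined in the basin of $\Gamma$ and satisfies $\dot\theta=1$. We write $\Gamma(\theta)$ for the point of the cycle with phase $\theta$. A pulse moves $x$ to $x+\varepsilon\mathbf e$, where $\mathbf e$ is a unit vector. Following the phase through the pulse gives the shift

$$S(x)=\int_0^\varepsilon \nabla\theta(x+s\mathbf e)\cdot\mathbf e\,ds .$$

If the segment leaves the basin between its endpoints, any real representative of $\theta(x+\varepsilon\mathbf e)-\theta(x)$ may be used.

A *train* starts at $x_1\in\Gamma$, and its states before and after each pulse lie in the basin. With $S_k=S(x_k)$ and intervals $\tau_k>0$, its states and unwrapped phases before the pulses obey

$$x_{k+1}=\Phi^{\tau_k}(x_k+\varepsilon\mathbf e),\qquad \varphi_{k+1}=\varphi_k+S_k+\tau_k. \tag{1}$$

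Here $\varphi_1$ is any real representative of $\theta(x_1)$. As in [3], one may prescribe the phases and let (1) determine the intervals.

We allow as a PRF any function $Z_n:\mathbb R^n\to\mathbb R$ that is unchanged when the same integer is added to all its arguments. The least achievable error is

$$E_n(\varepsilon,g)=\inf_{Z_n}\ \sup\ \big\|S_k-Z_n(\varphi_{k-n+1},\dots,\varphi_k)\big\|. \tag{2}$$

The supremum is over $k\ge n$ and all trains whose intervals are at least $g$, and $\|\cdot\|$ is the distance to the nearest integer. The *critical interval* is

$$g_c(\varepsilon)=\inf\{g:\ E_n(\varepsilon,g)\to0\text{ as }n\to\infty\}.$$

Our upper bounds hold for the PRF measured as in [3], by applying $n$ pulses to an oscillator that starts on the cycle. For $n=1$ this is the PRC.

The mechanism is easiest to see in the plane. Let $p$ be a focus inside the cycle, and let $q=p-\varepsilon\mathbf e$ be the point that the pulse sends to it. The backward orbit of $q$ spirals into $p$. Take an isochron passing close to $q$. The pulse moves it to a nearly straight line passing close to $p$, which can cut one turn of the spiral at two points. Both points flow back to $q$, one later than the other. Thus two states with the same phase receive different shifts and return to the same place. The passage also stretches distances, so the two alternatives can be repeated in any order.

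For the precise statement we make three assumptions.

**(A1)** The leading nontrivial multiplier $e^{-\lambda}$ of $\Gamma$ is positive, simple, and larger in modulus than the other nontrivial multipliers.

Then there are a smooth amplitude $\rho$ with $\dot\rho=-\lambda\rho$ and a periodic Floquet vector $v$ such that, uniformly on compact subsets of the basin [5,6,16],

$$\Phi^tx=\Gamma(\theta(x)+t)+e^{-\lambda t}\rho(x)\,v(\theta(x)+t)+o(e^{-\lambda t}). \tag{3}$$

**(A2)** There is an equilibrium $p$ with a simple pair of eigenvalues $\alpha\pm i\beta$, where $\alpha,\beta>0$, and all other eigenvalues in the open left half-plane. The flow near $p$ is smoothly linearizable. The punctured unstable manifold $W^u\setminus\{p\}$ lies in the basin, and $(\theta,\rho)$ are local coordinates everywhere on it.

By Sternberg's theorem [17], smooth linearization exists whenever the eigenvalues are nonresonant. This is always so for a planar focus.

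**(A3)** The points $\Gamma(\varphi)+s\mathbf e$ with $0\le s\le\varepsilon_c$ lie in the basin, except for $(\varphi,s)=(0,\varepsilon_c)$. This exceptional point $x_c$ lies on the stable manifold $W^s$ of $p$. Modulo the tangent space of $W^s$ at $x_c$, the vectors $f_0=f(\Gamma(0))$ and $v_0=v(0)$ are independent, and $\mathbf e\equiv af_0+r_0v_0$ with $r_0\rho>0$ on $W^u\setminus\{p\}$.

Thus $\varepsilon_c$ is the strength of Winfree's singular stimulus [1]. In the plane, all three assumptions hold if the cycle attracts everything except an unstable focus $p$, and the ray $p-s\mathbf e$ first meets the cycle transversally. Indeed, $W^s=\{p\}$, the manifold $W^u$ is the interior of the cycle, $(\theta,\rho)$ are coordinates on the basin, and $\mathbf e$ points inward at the crossing.

Fix any $\sigma$ and $\zeta$ with $0<2\zeta<\sigma<\min(1/2,\pi/\beta)$, and put

$$\delta=\varepsilon_c-\varepsilon,\qquad L=\Big(\frac1\alpha+\frac1\lambda\Big)\ln\frac1\delta .$$

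**Theorem 1.** *Assume (A1)–(A3). There are constants $c,C>0$ such that the following holds for all sufficiently small $\delta>0$.*

*(a) There are an integer $N$ and numbers $\varphi_*,S_*$ such that every sequence $b_k\in\{0,1\}$ is realized by a train with*

$$\varphi_k=\varphi_*+kN,\qquad |S_k-S_*-\sigma b_k|\le\zeta \tag{4}$$

*for all $k\ge2$. All its intervals lie in $[L-C,L+C]$, and all $x_k$ lie within $C\delta$ of the cycle. Consequently,*

$$E_n(\varepsilon,g)\ge\sigma/2-\zeta\qquad\text{for all } n \text{ and all } g\le L-C .$$

*(b) There are an integer $N$, a number $\varphi_*$, and two intervals $I_0,I_1$ of length $c\delta$ with the following property. Any phases with $\varphi_1\in I_0\cup I_1$ and $|\varphi_k-\varphi_*-kN|\le c\delta$ for $k\ge2$ define a train with intervals in $[L-C,L+C]$. Two such trains, one starting in $I_0$ and the other in $I_1$, satisfy $\|S_k-S_k'\|\ge c$ for all $k\ge2$.*

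*(c) If $g\ge L+C$, then $E_n(\varepsilon,g)\le e^{-\lambda n(g-L-C)}$ for all $n$.*

*In particular, $g_c(\varepsilon)=L+O(1)$.*

In part (a), the phase sequences differ only in the first entry, yet that entry selects the whole infinite sequence of shifts. Omitting it from the history costs a fixed fraction of the period at any later pulse. Part (b) shows that permanent memory also occurs for whole intervals of initial phases and survives errors in the triggering phase.

The two terms in $L$ are the time needed to escape from distance $\delta$ of $W^s$ and the time needed to return within distance $\delta$ of the cycle. The first is not determined by the Floquet multipliers. It also limits the decay of memory under random forcing.

**Corollary.** *In the setting of Theorem 1, let the first phase be uniform and the intervals uniform on $[L-C,L+C]$, all independent. For every $n$ and every measurable $Z_n$,*

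$$\mathbb P\big\{\|S_{n+1}-Z_n(\varphi_2,\dots,\varphi_{n+1})\|\ge c/2\big\}\ \ge\ c\delta\,(c\delta/C)^n .$$

The right-hand side is $\exp[-(n+1)(\gamma L+O(1))]$, where $\gamma=\alpha\lambda/(\alpha+\lambda)$. As $\delta\to0$, the mean error can therefore decay with the remembered time at a rate of at most $\gamma+o(1)$. This is less than the Floquet rate $\lambda$.

In the plane, the pulses need not be strong.

**Theorem 2.** *Let $d=2$. Suppose that the interior $D$ of $\Gamma$ lies in the basin, except for a focus $p$ with eigenvalues $\alpha\pm i\beta$, where $\alpha,\beta>0$. Let $\varepsilon_c$ be the distance from $p$ to $\Gamma$ in the direction $-\mathbf e$, and let $F=\max_{\overline D}|f\cdot\mathbf e|$.*

*(a) Let $0<\varepsilon<\varepsilon_c$ and $0<g<\varepsilon/F$. There are integers $m,N$ and numbers $\varphi_*,S_*$ such that every binary sequence is realized as in (4), for all $k>m$, by a train with intervals at least $g$. Consequently $E_n(\varepsilon,g)\ge\sigma/2-\zeta$ for all $n$.*

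*(b) There is $C>0$ such that, for small $\varepsilon$, all $g\ge C\varepsilon$ and all $n$,*

$$E_n(\varepsilon,g)\le C\varepsilon^2g^{-1}e^{-\lambda g(n-1)/2}.$$

*In particular, $\varepsilon/F\le g_c(\varepsilon)\le C\varepsilon$ for small $\varepsilon$.*

The upper bounds with $n=1$ show how much range can be gained over the PRC. Fix a tolerance $0<\kappa<\sigma/2-\zeta$. Near the singular strength, the PRC meets it for $g\ge L+C+\lambda^{-1}\ln(1/\kappa)$, while no PRF meets it for $g\le L-C$. The gain is bounded although $L$ diverges. For weak pulses, the PRC has error at most $\kappa\varepsilon$ when $g\ge C\varepsilon/\kappa$, while every PRF fails for $g<\varepsilon/F$.

As an example, take the Van der Pol oscillator $\ddot x-\mu(1-x^2)\dot x+x=0$ with $0<\mu<2$ and pulses $x\mapsto x+\varepsilon$. The origin is an unstable focus, the cycle attracts all other points, and it crosses the $x$-axis at a right angle. Both theorems apply after rescaling the period to one. As $\mu\to0$, we have $\varepsilon_c\to2$, $\lambda/\alpha\to2$ and $\pi/\beta\to1/2$. For small $\mu$, the lower bound on the error can thus be made close to a quarter of the period, and $\gamma$ is close to $\lambda/3$. Theorem 2(a) covers the values $\mu=0.01$, $\varepsilon=1$ used in [3]. Our trains differ from the one simulated there, and we contradict neither that simulation nor the expansion at fixed order $n$.

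In summary, memory improves the accuracy of a phase model above the critical interval, but no finite memory makes it accurate on all trains below that interval. We have not treated strengths above $\varepsilon_c$ or cycles surrounding a node, and we have not verified (A1)–(A3) for the Hodgkin–Huxley model. For independent random intervals, we prove only a limit on the rate at which memory fades.

## References

1. A. T. Winfree, *The Geometry of Biological Time*, 2nd ed. (Springer, 2001).
2. J. Guckenheimer, J. Math. Biol. **1**, 259 (1975).
3. V. Klinshov, S. Yanchuk, A. Stephan, and V. Nekorkin, *Phase response function for oscillators with strong forcing or coupling*, arXiv:1703.05611.
4. G. P. Krishnan, M. Bazhenov, and A. Pikovsky, *Multi-pulse phase resetting curves*, arXiv:1306.1010.
5. A. Guillamon and G. Huguet, SIAM J. Appl. Dyn. Syst. **8**, 1005 (2009).
6. D. Wilson and B. Ermentrout, J. Math. Biol. **76**, 37 (2018).
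7. A. Pérez-Cervera, T. M. Seara, and G. Huguet, arXiv:2004.03647.
8. P. Langfield, B. Krauskopf, and H. M. Osinga, arXiv:2003.06937.
9. Q. Wang and L.-S. Young, Commun. Math. Phys. **240**, 509 (2003).
10. K. K. Lin, K. C. A. Wedgwood, S. Coombes, and L.-S. Young, arXiv:1111.6353.
11. J. Lewis, M. Bachoo, L. Glass, and C. Polosa, Phys. Lett. A **125**, 119 (1987).
12. L. Glass and W.-Z. Zeng, Ann. N.Y. Acad. Sci. **591**, 316 (1990).
13. L. P. Shilnikov, Sov. Math. Dokl. **6**, 163 (1965).
14. J. Palis and F. Takens, *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations* (Cambridge, 1993).
15. M. E. Jewett, R. E. Kronauer, and C. A. Czeisler, Nature **350**, 59 (1991).
16. M. D. Kvalheim and S. Revzen, Physica D **425**, 132959 (2021).
17. S. Sternberg, Amer. J. Math. **80**, 623 (1958).

# Supplementary materials

The constants $c,C$ may change from line to line. In the proof of Theorem 1 they do not depend on $\delta$, $g$, $n$ or the number of the pulse.

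## I. The passage near the focus

Assume (A1)–(A3). Rescale $v$ and $\rho$ so that $r_0=1$. Then $\rho>0$ on $W^u\setminus\{p\}$.

Put $\Lambda=\alpha+i\beta$, and let $w\in\mathbb C$ be the unstable linearizing coordinate near $p$, so that $\dot w=\Lambda w$. Define $w$ on a small neighborhood $V$ of $x_c$ by $w(x)=e^{-\Lambda t_0}w(\Phi^{t_0}x)$, with $t_0$ large and fixed. The kernel of $\ell=dw(x_c)$ is the tangent space of $W^s$. After multiplying $w$ by a complex constant, (A3) gives

$$\ell v_0=1,\qquad u:=\ell f_0\notin\mathbb R,\qquad \ell\mathbf e=au+1. \tag{S1}$$

Parametrize $W^u$ by $X:\mathbb C\to W^u$, where $X$ inverts $w$ near $p$ and $\Phi^tX(w)=X(e^{\Lambda t}w)$. Define the escape time and the escape angle by

$$t(w)=\frac1\alpha\ln\frac1{|w|},\qquad \vartheta(w)=\arg w+\beta t(w).$$

Then $e^{\Lambda t(w)}w=e^{i\vartheta(w)}$. For $x\in V$ with $w=w(x)\ne0$, we have, uniformly as $w\to0$,

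$$\Phi^{t(w)}x=X(e^{i\vartheta(w)})+o(1),\qquad |D\Phi^{t}(x)|\le C/|w|\quad\text{at } t=t(w). \tag{S2}$$

To see this, follow the linear flow until $|w|$ reaches a fixed small value. During this time the stable coordinates tend to zero and derivatives grow by at most $C/|w|$. The remaining time is bounded. After shrinking $V$, all the points $\Phi^{t(w)}x$ lie in one compact subset of the basin.

Let $\Theta(\vartheta)$ be a continuous real lift of $\theta(X(e^{i\vartheta}))$, and put

$$R(\vartheta)=\rho(X(e^{i\vartheta})),\qquad J=\ln R+\lambda\Theta .$$

On $W^u\setminus\{p\}$ we have $\theta=\Theta(\vartheta)-t$ and $\ln\rho=\ln R(\vartheta)+\lambda t$. The Jacobian of these two functions with respect to $(t,\vartheta)$ is $-J'$, so $J'\neq0$ by (A2). Both $J'$ and $\Theta'$ are periodic. Hence

$$c\le|J'|\le C,\qquad |J''|+|\Theta'|\le C. \tag{S3}$$

Call the ray $[0,\infty)\,\ell\mathbf e$ the *slit*. Fix a branch of $\arg$ on its complement, so that $\vartheta$ is single valued there.

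**Lemma.** *For a suitable choice of the lift $\Theta$, the following holds. Fix $M>1$ and a compact set $\mathcal K\subset\mathbb C$ disjoint from the slit. Let a pulse arrive at a state $x$ with*

$$|x-\Gamma(0)|\le M\delta,\qquad w:=w(x+\varepsilon\mathbf e)\in\delta\mathcal K,$$

*and with unwrapped phase $\psi=O(\delta)$. Prescribe the next pulse at the phase $N+\psi'$, where $N$ is an integer, $|\psi'|\le M\delta$, and*

$$r:=\delta^{-1}e^{J(\vartheta(w))-\lambda N}\in[1/M,M].$$

*Then, uniformly as $\delta\to0$, the shift, the interval and the next state satisfy*

$$S=\Theta(\vartheta(w))-t(w)+o(1),\qquad \tau=L+O(1), \tag{S4}$$

$$x'=\Gamma(0)+\psi'f_0+\delta r\,v_0+o(\delta), \tag{S5}$$

$$w(x'+\varepsilon\mathbf e)=(\psi'-a\delta)u+\delta(r-1)+o(\delta). \tag{S6}$$

*Proof.* First we check that the segment $x+s\mathbf e$, $0\le s\le\varepsilon$, lies in the basin. Fix a small $s_0>0$. For $s\le\varepsilon_c-s_0$ this follows from (A3) and compactness. On the rest of the segment,

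$$w(x+s\mathbf e)=w-(\varepsilon-s)\big(\ell\mathbf e+O(s_0)\big).$$

This does not vanish, because the direction of $w$ is bounded away from the slit. Thus the segment lies in the basin, and $S$ is continuous in $(x,\delta)$.

By (S2), $\psi+S-\Theta(\vartheta)+t$ is within $o(1)$ of an integer. Since $w$ is a submersion, after enlarging $M$ and $\mathcal K$ we can join any two admissible pairs $(x,\delta)$ by a path of such pairs. The integer is therefore constant, and we choose $\Theta$ so that it is zero. This gives the formula for $S$.

By (1), $\tau-t=N-\Theta(\vartheta)+o(1)$. Hence

$$e^{-\lambda(\tau-t)}R(\vartheta)=\delta r\,(1+o(1)).$$

It follows that $\tau-t=\lambda^{-1}\ln(1/\delta)+O(1)$. Since $t=\alpha^{-1}\ln(1/\delta)+O(1)$, we get $\tau=L+O(1)$. Applying (3) to the point $\Phi^t(x+\varepsilon\mathbf e)$ for the time $\tau-t$ gives (S5). Finally, $x'+\varepsilon\mathbf e-x_c=x'-\Gamma(0)-\delta\mathbf e$, so (S6) follows from (S1). ∎

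## II. The trains with arbitrary sequences of shifts

Here we prove Theorem 1(a).

*Two points on one spiral.* Put

$$z_0=\pm\frac1{e^{\Lambda\sigma}-1},\qquad z_1=e^{\Lambda\sigma}z_0=z_0\pm1 .$$

Since $0<\beta\sigma<\pi$, these points lie on a horizontal line $\mathcal L=\{\operatorname{Im}z=y\}$ with $y\ne0$. Choose the sign so that the open upper or lower half-plane containing $\mathcal L$ misses the slit. Then $\arg z_1-\arg z_0=\beta\sigma$, and so

$$\vartheta(z_1)=\vartheta(z_0),\qquad t(z_1)=t(z_0)-\sigma. \tag{S7}$$

Along $\mathcal L$,

$$\frac{d\vartheta}{d\operatorname{Re}z}=-\frac{y+(\beta/\alpha)\operatorname{Re}z}{|z|^2}.$$

Thus $\vartheta$ has exactly one critical point on $\mathcal L$, namely $z_c=-\alpha y/\beta+iy$. It is nondegenerate and lies between $z_0$ and $z_1$. In particular, $\vartheta-\vartheta(z_0)$ changes sign at both $z_0$ and $z_1$.

*The return map.* Introduce a small parameter $\eta>0$ and the coordinate $z=w/(\eta\delta)$. Let $z_*=yu/\operatorname{Im}u\in\mathcal L$. Prescribe all pulses after the first at the phase

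$$\psi_*=a\delta+\eta\delta y/\operatorname{Im}u \pmod 1,$$

with a constant integer increment $N$. Then (S6) becomes

$$z'=z_*+\frac{r(z)-1}{\eta}+o(1),\qquad \ln r(z)=J(\vartheta(z)+h)-\lambda N-\ln\delta, \tag{S8}$$

where $h=-(\beta/\alpha)\ln(\eta\delta)$. Since $r$ is real, each new point is within $o(1)$ of $\mathcal L$. This error does not accumulate.

By (S3), there is a constant $C_0$ such that $J(\vartheta+h)$ changes by more than $\lambda+2$ when $\ln\eta$ changes by $C_0$. This gives the following tuning property:

> For any $\hat z\in\mathcal L$, $\eta_0$ and $\delta$, there is an integer $N$ such that $\ln r(\hat z)$ takes every value in $[-1,1]$ as $\eta$ runs over $[e^{-C_0}\eta_0,\eta_0]$.

We will fix $\eta_0$ first and then let $\delta\to0$. All $o(1)$ terms are uniform over this range of $\eta$.

Tune $N$ and $\eta$ so that $r(z_0)=1$. By (S7), also $r(z_1)=1$. Take disjoint closed segments $B_0,B_1\subset\mathcal L$ centered at $z_0,z_1$ and not containing $z_c$. By (S3), (S4) and (S7), they can be chosen so short, independently of $\eta$ and $\delta$, that

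$$|S-S_*-\sigma b|\le\zeta/2+o(1)\quad\text{on }B_b,\qquad S_*=\Theta(\vartheta(z_0)+h)-t(\eta\delta z_0).$$

At the two ends of either segment, $\ln r$ has opposite signs and is bounded away from zero, again independently of $\eta$ and $\delta$. If $\eta_0$ is small, (S8) therefore sends the two ends to opposite sides of $B_0\cup B_1$, at distance at least one from it. For small $\delta$, the bound on $S$ and this crossing property also hold for points within $o(1)$ of $\mathcal L$.

*The first pulse.* Let it arrive at $\Gamma(\delta s)$, where $s\in[0,s_1]$. Then

$$w/\delta=(s-a)u-1+o(1).$$

The limiting line misses the slit: in the real basis $(u,1)$ its second coordinate is $-1$, while that coordinate is nonnegative on the slit. Along this line $\vartheta\to-\infty$ as $s\to\infty$. By (S3), we can fix $s_1$ so that $J(\vartheta(w))$ varies by more than $\lambda+3$ on $[0,s_1]$.

For a suitable first integer increment $N_1$, the quantity $\ln r$ of the Lemma then stays bounded and takes all values in $[-1,1]$. We take

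$$\varphi_1=\delta s-N_1,\qquad \varphi_k=\psi_*+(k-2)N\quad(k\ge2).$$

Write $z^{(k)}(s)$ for the coordinate $z$ just after pulse $k$. For small $\eta_0$, the values of $\operatorname{Re}z^{(2)}$ cover both $\operatorname{Re}B_0$ and $\operatorname{Re}B_1$.

*The choice of the first phase.* Suppose that $\operatorname{Re}z^{(k)}$ is continuous on a closed interval of $s$ and covers both segments. Choose a closed subinterval which it maps onto $\operatorname{Re}B_{b_k}$, with ends going to ends. The Lemma applies on this subinterval. Its constants do not depend on $k$: by (S8) the previous value of $r$ is $1+O(\eta)$, and (S5) then bounds $|x_k-\Gamma(0)|/\delta$.

Hence $\operatorname{Re}z^{(k+1)}$ is continuous on the subinterval and, by the crossing property, again covers both segments. These nested intervals have a common point, which gives (4). The bounds on the intervals and states follow from (S4) and (S5).

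Finally, take $k>n$ and two sequences with different $b_k$. The last $n$ phases of the two trains coincide, and their shifts are at distance at least $\sigma-2\zeta$ on the circle. Any $Z_n$ errs by at least half of this on one of them. ∎

## III. The robust memory and the random trains

To prove Theorem 1(b), we tune (S8) at the critical point $z_c$. For small real $\xi$,

$$r(z_c+\xi)=r_c\big(1+A\xi^2+O(\xi^3)\big),\qquad r_c=r(z_c),\qquad A=-\frac{\beta J'(\vartheta(z_c)+h)}{2\alpha|z_c|^2}.$$

The coefficient $A$ has a fixed sign, and $c\le|A|\le C$. Put $Y=-A\operatorname{Re}(z-z_c)/\eta$. For bounded $Y$, (S8) reads

$$Y'=\nu-r_cY^2+O(\eta)+o(1),\qquad \nu=-A\Big(\frac{z_*-z_c}{\eta}+\frac{r_c-1}{\eta^2}\Big).$$

By the tuning property, $r_c$ runs through $[e^{-1},e]$ as $\eta$ varies. For small $\eta_0$, the continuous function $\nu$ therefore takes large values of both signs. Choose $\eta$ so that $\nu=1$. Then $r_c=1+O(\eta)$, and

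$$Y'=1-Y^2+O(\eta)+o(1). \tag{S9}$$

By (S6), an error of at most $c\delta$ in a prescribed phase changes the corresponding $z$ by $O(c/\eta)$. Up to $o(1)$, the imaginary part of $z$ depends only on the current phase. Choose first $\eta_0$, then $c$, and then $\delta$ small. The total error in (S9), including the phase errors, is then below $0.03$ on the two bands

$$U_0=\{|Y|\le1/4\},\qquad U_1=\{|Y-1|\le1/10\}.$$

The map $1-Y^2$ sends $U_0$ into $[15/16,1]$ and $U_1$ into $[-0.21,0.19]$. The perturbed map therefore sends each band into the other.

For the first pulse we argue as in Section II. The leading expression for $Y$ at the second pulse is Lipschitz in $s$, uniformly in $\delta$, and takes the values $0$ and $1$. It lies within $1/20$ of these values on two intervals of $s$ whose lengths are bounded below. These give $I_0$ and $I_1$. Trains starting in them occupy opposite bands at every pulse $k\ge2$.

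Since $\vartheta$ is stationary at $z_c$, (S4) gives

$$S=\text{const}+\frac{\operatorname{Re}z_c}{\alpha|z_c|^2}\,\operatorname{Re}(z-z_c)+O(\eta^2)+O(c/\eta)+o(1)$$

on the bands, and $\operatorname{Re}z_c\ne0$. With the above order of choices, shifts in opposite bands differ by at least a constant multiple of $\eta_0$ and by less than $1/2$. Decreasing $c$ completes the proof. ∎

For the Corollary, represent $\varphi_1$ in $[-N_1,1-N_1)$, which contains $I_0$ and $I_1$. By (1), the map $(\varphi_1,\tau_1,\dots,\tau_n)\mapsto(\varphi_1,\dots,\varphi_{n+1})$ is triangular with unit Jacobian. The phases described in Theorem 1(b) therefore have joint density $(2C)^{-n}$.

Fix $\varphi_2,\dots,\varphi_{n+1}$ in their windows. The value of $Z_n$ must be at distance at least $c/2$ from $S_{n+1}$ either for all $\varphi_1\in I_0$ or for all $\varphi_1\in I_1$. Integration over the windows gives probability at least $c\delta\,(2c\delta)^n(2C)^{-n}$. ∎

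## IV. The planar oscillator with pulses of any subcritical strength

Here we prove Theorem 2(a). The functions $(\theta,\rho)$ are global coordinates on $D\setminus\{p\}$, with the sign chosen so that $\rho>0$. Since $\rho$ grows without bound in backward time, every orbit there tends backward to $p$. Thus $w$ extends to all of $D$, and the formulas $\theta=\Theta-t$ and $\rho=Re^{\lambda t}$ are exact.

*The return map.* Let $q=p-\varepsilon\mathbf e\in D$, and choose the origin of phase so that $\theta(q)=0$. In this section only, put $\delta=\rho(q)$. This number is fixed, and the small parameter is $\eta_0$.

Normalize $w$ so that a state $x$ near $q$, with phase $\psi$ and amplitude $\delta r$, has

$$w(x+\varepsilon\mathbf e)=\psi u+\delta(r-1)+O\big(\psi^2+(r-1)^2\big).$$

Here $u\notin\mathbb R$, because the pulse is a diffeomorphism. Let the slit point along $dw(p)\mathbf e$, and define $\mathcal L$, $z_*$, $z_0$, $z_1$, $B_0$, $B_1$ and $h$ as in Section II. On the isochron $\psi_*=\eta\delta y/\operatorname{Im}u$, use the coordinate $z=z_*+(r-1)/\eta\in\mathcal L$. For bounded $z$, the pulse gives $w=\eta\delta(z+O(\eta))$.

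The pulse segment is close to $[q,p]\subset D$. It misses $p$, because the direction of $w$ is bounded away from the slit. So $S$ is continuous on a segment of the isochron containing $B_0$ and $B_1$. On this segment $S=\Theta(\vartheta(w))-t(w)-\psi_*$ for a suitable lift $\Theta$. With phase increment $N$, the next amplitude $\delta r'$ and coordinate $z'$ satisfy

$$\ln r'=J(\vartheta(z)+h)-\lambda N-\ln\delta+O(\eta),\qquad z'=z_*+(r'-1)/\eta .$$

Tune $N$ and $\eta$ as in Section II. At the ends of each $B_b$, the leading part of $\ln r'$ has opposite signs and is bounded away from zero. For small $\eta_0$, the $O(\eta)$ term does not change this, so the image of each $B_b$ covers both segments.

Nested intervals now give, for every binary sequence, a point on the isochron whose orbit realizes that sequence as in (4). Its intervals equal $\alpha^{-1}\ln(1/\eta)+O(1)$, which exceeds $g$ for small $\eta_0$.

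*The preparatory burst.* It remains to reach this point from the cycle. We show that every point of $D\setminus\{p\}$ can be reached with a fixed number of pulses and intervals at least $g$.

Choose $g<g'<\varepsilon/F$, and let $G(x)=\Phi^{g'}(x+\varepsilon\mathbf e)$. On $\overline D$, the inverse $G^{-1}(x)=\Phi^{-g'}x-\varepsilon\mathbf e$ decreases $x\cdot\mathbf e$ by at least $\varepsilon-g'F>0$. Let $\mathcal A$ be the arc consisting of $q$, its backward orbit, and $p$. There is a first $j\ge1$ for which $G^{-j}\mathcal A$ is not contained in $D$. This connected arc contains $G^{-j}p=G^{-(j-1)}q\in D$, so it meets $\Gamma$.

Start at such a point of $\Gamma$, and iterate $G$ until the orbit first lies in $\mathcal A$. The iterates lie in $D$. None of them is $p$, since the preceding iterate would then be $q\in\mathcal A$. By changing the last waiting time, keeping it at least $g$, we can reach $\Phi^sq$ for any small $s>0$.

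One more pulse gives the point $p+sf(q)+O(s^2)$. As $s\downarrow0$, its coordinate $w$ tends to zero with a limiting direction, so $\vartheta(w)\to+\infty$. The orbits in $D\setminus\{p\}$ are labeled by $\vartheta$ modulo $2\pi$. We can therefore land on the backward orbit of any given point, as close to $p$ as we wish, and wait longer than $g$ to reach that point.

The number $m$ of preparatory pulses does not depend on the target. Adding an integer to $\varphi_1$ makes the later unwrapped phases the same for all these trains. The bound on $E_n$ follows as in Section II. ∎

## V. The convergence above the critical interval

*Proof of Theorem 1(c).* By (S1), the map $(\varphi,s)\mapsto w(\Gamma(\varphi)+s\mathbf e)$ is a local diffeomorphism at $(0,\varepsilon_c)$. Together with (A3), this gives $c_1>0$ with the following property. If $\operatorname{dist}(x,\Gamma)\le c_1\delta$, each point of the pulse segment lies either in a fixed compact subset of the basin, or in $V$ with $|w|\ge c\delta$.

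Thus $S$ is smooth in this tube. By (S2), the point $x+\varepsilon\mathbf e$ reaches a fixed compact subset of the basin within time $\alpha^{-1}\ln(1/\delta)+C$, and the derivative of the flow over that time is at most $C/\delta$.

Let $\Pi=I-f\,d\theta$ be the projection along the flow onto the tangent space of the isochron. It commutes with the linearized flow. By (A1), on compact subsets of the basin both $\operatorname{dist}(\Phi^tx,\Gamma)$ and $|\Pi D\Phi^t|$ are at most $Ce^{-\lambda t}$. For $x$ in the tube and $\tau\ge L$, we obtain

$$|dS(x)|\le C/\delta,$$

$$\operatorname{dist}(\Phi^\tau(x+\varepsilon\mathbf e),\Gamma)\le C\delta e^{-\lambda(\tau-L)},\qquad |\Pi D\Phi^\tau(x+\varepsilon\mathbf e)|\le Ce^{-\lambda(\tau-L)}. \tag{S10}$$

Suppose that $\chi=e^{-\lambda(g-L)}$ is smaller than a suitable constant. By induction, every state $x_k$ of a train with intervals at least $g$ is within $C\chi\delta$ of $\Gamma$.

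Join $x_{k-n+1}$ to the point of $\Gamma$ with the same phase by a curve in the isochron of length at most $C_1\chi\delta$. Apply the prescribed phases to every point of this curve. Each step is the map

$$x\mapsto\Phi^{\tau(x)}(x+\varepsilon\mathbf e),\qquad \tau(x)=\varphi_{j+1}-\varphi_j-S(x).$$

Its derivative along the isochron is $\Pi D\Phi^{\tau}$, evaluated at $\tau=\tau(x)$.

As long as the curve has length at most $C_1\chi\delta$, it lies in the tube and $S$ varies on it by less than one. Hence $\tau(x)\ge g-1\ge L$ on the curve. By (S10), one step multiplies its length by at most $C_1\chi<1$, if $C_1$ was chosen large enough.

At the $n$-th pulse the length is therefore at most $(C_1\chi)^n\delta$. The shift at one end is $S_k$, and the shift at the other is the PRF measured from the cycle. They differ by at most $C(C_1\chi)^n$. Enlarging the constant in the statement gives the claim. ∎

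*Proof of Theorem 2(b).* In a fixed annulus $|\rho|\le\rho_0$, both $S$ and the change of $\rho$ caused by a pulse are $O(\varepsilon)$ in $C^1$. Induction along a train gives

$$|\rho(x_k)|\le\frac{C\varepsilon}{e^{\lambda g}-1}\le\frac{C\varepsilon}{\lambda g}.$$

This is below $\rho_0/2$ when $g/\varepsilon$ is large enough.

At prescribed phases, the amplitude evolves by

$$\rho\mapsto\rho(x+\varepsilon\mathbf e)\,e^{-\lambda(\varphi_{j+1}-\varphi_j-S(x))}.$$

Throughout the annulus the waiting time is at least $g-C\varepsilon$. The derivative of this map is therefore at most $(1+C\varepsilon)e^{-\lambda(g-C\varepsilon)}\le e^{-\lambda g/2}$ in modulus.

Compare the true orbit with the one placed on the cycle at pulse $k-n+1$. Their amplitudes initially differ by at most $C\varepsilon/(\lambda g)$. The difference contracts at each of the next $n-1$ steps, so both orbits remain in the annulus. Since $|\partial S/\partial\rho|\le C\varepsilon$, the final shifts differ by at most $C\varepsilon^2g^{-1}e^{-\lambda g(n-1)/2}$. ∎
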